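# On the Speed-up that the Order of Backups Can Guarantee in Value Iteration

Claude

*Autonomous unpublished manuscript*

***Abstract*— Many improvements of value iteration change only the order of its Bellman backups. This paper determines how much such a change can guarantee as the discount factor $\gamma$ tends to 1. (1) Sweeping in any fixed order, and reversing the direction after each sweep with a small probability, leaves expected error at most $(1+o(1))\gamma^{(2-o(1))J}$ at each state after $J$ sweeps, against the usual $\gamma^J$. This holds in every MDP whose initial values are pessimistic and whose self-transitions are absent or solved out in the backup. (2) For doubly stochastic chains, the progress of every sequence of backups is bounded in terms of the maximum acyclic subgraph of the chain. (3) Under the Unique Games Conjecture, it is NP-hard to guarantee any constant exponent above 2. This is so even for policy evaluation, and even when some static order attains an arbitrarily large constant exponent. If self-transitions of probability $q$ are kept, the sharp exponent is $2/(1+q)$. (4) For policy evaluation with fixed discount and accuracy, where the usual bound is $K$ sweeps, the shortest sequence of backups can be approximated within a factor $(1/2+o(1))K$. Under the same conjecture, the constant $1/2$ is optimal.**

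## I. Introduction And Motivation

We study planning in a Markov decision process (MDP) with $n$ states and discount factor $\gamma<1$ [1]. Asynchronous value iteration repeatedly chooses a state $x$ and applies the backup

$$V(x)\leftarrow\max_a\Big\{R_x(a)+\gamma\sum_y T_{x,a}(y)V(y)\Big\}.\tag{1}$$

A *sweep* backs up every state once, and $J$ sweeps in any order multiply the maximum error by at most $\gamma^J$. We say that a way of choosing backups has *speed-up* $s$ if its error after $N$ backups is $O(\gamma^{sN/n})$. Plain value iteration thus guarantees speed-up 1.

Prioritised sweeping [2], backward value iteration [3] and topological value iteration [4] all try to do better by choosing the order carefully. Grześ and Hoey [5] found in experiments that the static order of a sweep matters a great deal, and that a breadth-first static order can compete with dynamic methods. Their findings raise two questions. What speed-up can an efficient ordering rule guarantee? How close can it come to the best order for the model at hand?

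The closest earlier results come from numerical analysis. For nonnegative iteration matrices, Gauss–Seidel is asymptotically at least as fast as Jacobi [6]. It is exactly twice as fast for consistently ordered matrices [7]. Varga [8] showed that for symmetric nonnegative matrices no static order gains more than this factor. Randomised orders have been analysed for positive semidefinite systems [9] and for H-matrices [10].

For shortest paths, Yen [11] combined an order with its reverse, and Bannister and Eppstein [12] randomised that order. Eppstein [13] proved lower bounds for non-adaptive orders and asked how hard it is to approximate the best order for a given graph. To our knowledge, neither a model-independent order with speed-up near 2 on nonsymmetric problems nor the approximability of the best sequence of backups was known.

The contributions are as follows.

1. Occasional random reversals of the sweep give speed-up $2-O(\sqrt{1-\gamma})$ in expectation, for pessimistic initial values and no self-transitions. The rule does not look at the transitions or the rewards.
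2. An energy inequality limits all sequences of backups on doubly stochastic chains, however they are chosen.
3. Assuming the Unique Games Conjecture (UGC) and P ≠ NP, no polynomial-time rule guarantees speed-up $2+\delta$, even on models that admit a much larger one.
4. Under the same assumptions, for policy evaluation with fixed accuracy and a fixed discount close to 1, the best achievable approximation ratio is asymptotically half the ratio guaranteed by plain value iteration.

Section II sets up the problem. Sections III to VI prove the four results in turn, and Section VII concludes. All results are worst-case statements, and no experiments are reported.

## II. Background

### A. Schedules and Errors

Let $T$ be a nonnegative matrix with row sums at most 1. Any missing probability leads to a goal state. A step from a state to itself is called a *loop*. All unmarked norms are maximum norms.

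*Definition 1:* A *schedule* is a word $w$ over the states, executed from right to left. Its *error* $e_w$ is obtained from the all-ones vector by applying $e(x)\leftarrow\gamma(Te)(x)$ for each letter $x$ of $w$. For $\epsilon\in(0,1)$, let

$$\mathrm{OPT}=\min\{|w|:\|e_w\|\le\epsilon\},\qquad K=\frac{\ln(1/\epsilon)}{\ln(1/\gamma)}.$$

In policy evaluation with transition matrix $T$, any initial error of norm at most 1 ends bounded entrywise by $e_w$. Equality holds for zero rewards and initial values $-1$. An adaptive rule run on that instance produces a word, so lower bounds for words apply to adaptive rules too.

*Definition 2:* Initial values $V_0$ are *pessimistic* if $V_0\le V^*$, where $V^*$ is the optimal value function. We scale so that $\|V^*-V_0\|\le1$.

Backups preserve pessimism, and the maximum in (1) is at least the term of an optimal action. Hence $0\le V^*-V\le e_w$ after schedule $w$, where $T$ is the transition matrix of any optimal policy.

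Loops can be *solved out* in the standard way [1], by using the backup

$$V(x)\leftarrow\max_a\frac{R_x(a)+\gamma\sum_{y\ne x}T_{x,a}(y)V(y)}{1-\gamma T_{x,a}(x)}.\tag{2}$$

This backup is monotone and has the same fixed point. Its error matrix has zero diagonal and row sums at most $\gamma$. With (2), the bound $V^*-V\le e_w$ therefore holds in every MDP with a loop-free $T$.

### B. Schedules and Trajectories

Let $Y_0Y_1\ldots$ be the walk of $T$. Let $X$ be the finite word obtained by stopping this walk with probability $1-\gamma$ before each step. Let $\theta_w$ be the least $t$ such that $Y_0\ldots Y_t$ is not a subsequence of $w$, or $\infty$ if there is none. The following is the usual path expansion of value iteration.

*Lemma 1:* $e_w(x)=\Pr_x(X\text{ is not a subsequence of }w)=\mathbb E_x\,\gamma^{\theta_w}$.

*Proof:* The first equality holds for the empty word. Put a letter $y$ in front of $w$. If $x\ne y$, neither side changes. If $x=y$, then $X$ fits into $yw$ exactly when $X$ without its first letter fits into $w$, which fails with probability $\gamma(Te_w)(x)$. For the second equality, $X$ fails to fit exactly when it survives $\theta_w$ steps. ■

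We use three consequences.

- **(P1)** $\|e_{vw}\|\le\|e_v\|\,\|e_w\|$, by linearity and monotonicity.
- **(P2)** $n\le\mathrm{OPT}\le\lceil K\rceil n$. Every state must occur, and $J$ sweeps contain every word of $J$ letters. So plain value iteration has approximation ratio at most $\lceil K\rceil$.
- **(P3)** If $v$ consists of $J$ sweeps over a set $W$, then $\|e_{vw}\|\le\gamma^J+\max_{y\notin W}e_w(y)$. Indeed, the part of $X$ before it first leaves $W$ fits into $v$ unless it has more than $J$ letters, and the Markov property applies to the rest.

### C. Acyclic Subgraphs

We identify an order $\prec$ of the states with the word that lists them. A step $x\to y$ is *forward* if $x\prec y$, and *backward* if $y\prec x$.

*Definition 3:* For a doubly stochastic $T$, let

$$\alpha(T)=\max_\prec\frac1n\sum_{x\prec y}\big(T(x,y)-T(y,x)\big),\qquad \beta(T)=\min_\prec\frac1n\sum_{y\prec x}T(x,y).$$

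Sections V and VI rely on one published hardness result.

*Fact 1 (Guruswami, Håstad, Manokaran, Raghavendra and Charikar [14]):* Assume the UGC [15]. For every $\eta>0$, given a loop-free digraph with nonnegative edge weights summing to 1, it is NP-hard to distinguish these cases:

- some order has forward weight at least $1-\eta$;
- every order has forward weight at most $1/2+\eta$.

## III. Reversing The Sweep At Random

A fixed order gains almost nothing on a long cycle that runs against it. Changing the order in every sweep also falls short of 2. On a large complete graph, one sweep carries the walk about $1.72$ steps on average with fresh random permutations, and $1.5$ steps with strictly alternating directions. The remedy is to change direction rarely.

Put $h=\sqrt{\ln(1/\gamma)}$.

**Random reversal.** Fix any order. Run the first sweep in that order or its reverse, with equal probability. After each sweep, reverse the direction with probability $h/(1+h)$.

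The rule resembles lazy switching between two experts in online learning [16], but it receives no feedback. Write

$$z=1+h,\qquad \mu=h/2+\sqrt{1+h^2/4}\ \le\ \min\{z,\ 1+h/2+h^2/8\}.$$

The directions form a stationary reversible Markov chain, so their law is the same when the schedule is read from left to right.

*Lemma 2:* Fix a sequence $x_0\ldots x_t$ with $L$ loops. Embed it greedily into an unlimited sequence of these sweeps, and let $C$ be the number of steps at which the embedding moves to the next sweep. Then $\mathbb E z^C\le z^L\mu^{t-L}$.

*Proof:* Let $v_+$ and $v_-$ be the expectations of $z^C$, for the steps made so far, restricted to the events that the current sweep has direction $+$ or $-$. Initially $v=(1/2,1/2)$.

A step that is not a loop is backward for exactly one direction, say $+$. In direction $-$ nothing changes. In direction $+$ the weight is multiplied by $z$, after which the direction is kept with probability $1/z$ and reversed with probability $h/z$. The step therefore acts as

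$$(v_+,v_-)\mapsto(v_+,\ v_-+hv_+).$$

This map has Euclidean operator norm $\mu$, as does its mirror image. A loop acts as $(v_+,v_-)\mapsto(v_++hv_-,\ v_-+hv_+)$, which has norm $z$. Finally, $\mathbb E z^C=v_++v_-\le\sqrt2\,\|v\|_2$, and initially $\|v\|_2=1/\sqrt2$. ■

*Theorem 1:* Let $h<1/2$ and $T(x,x)\le q$ for all $x$. If $w$ consists of $J$ sweeps of random reversal, then for every state $x$,

$$\mathbb E\,e_w(x)\ \le\ \frac{1}{1-2h}\,\gamma^{\frac{2(1-h)}{1+q}J}.$$

The same bound holds for $\mathbb E[V^*(x)-V(x)]$ in any MDP with pessimistic initial values and an optimal policy whose loop probabilities are at most $q$. With backup (2), it holds with $q=0$ in every MDP with pessimistic initial values.

*Proof:* Let $C_t$ be the count of Lemma 2 for the first $t$ steps of $Y$, or for all its steps if it reaches the goal earlier. Each step is a loop with conditional probability at most $q$, and $1\le\mu\le z$. Hence

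$$\mathbb E z^{C_t}\le\big(qz+(1-q)\mu\big)^t\le\exp(\kappa t),\qquad \kappa=\frac{1+q}{2}h+\frac{h^2}{8}.$$

Put $t_0=J\ln z/\kappa$. Since $\theta_w\le t$ exactly when $C_t\ge J$, Markov's inequality gives $\Pr(\theta_w\le t)\le\exp(-\kappa(t_0-t))$. This extends from integer $t$ to all real $t$.

We have $\gamma=\exp(-h^2)$ and $h^2/\kappa\le2h<1$. Split the following integral at $t_0$, bounding the probability by 1 beyond that point:

$$\mathbb E\gamma^{\theta_w}=\int_{-\infty}^{\infty}h^2\gamma^t\Pr(\theta_w\le t)\,dt\ \le\ \gamma^{t_0}\Big(\frac{h^2}{\kappa-h^2}+1\Big)\ \le\ \frac{\gamma^{t_0}}{1-2h}.$$

Moreover,

$$\frac{\ln z}{\kappa}\ge\frac2{1+q}\cdot\frac{1-h/2}{1+h/4}\ge\frac{2(1-h)}{1+q}.$$

Lemma 1 and Section II-A complete the proof. ■

For $\gamma=0.99$ and $q=0$, the guaranteed speed-up is about $1.8$. Summing over states bounds the expected maximum error at the cost of a factor $n$, which does not affect the rate.

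*Corollary 1:* Let $h<1/2$. Under random reversal, almost surely

$$\limsup_{J\to\infty}\|\text{error after }J\text{ sweeps}\|^{1/J}\le\gamma^{2(1-h)/(1+q)}$$

in each of the following cases:

1. the setting of Theorem 1;
2. an MDP with arbitrary initial values and a unique optimal policy, whose loop probabilities are at most $q$;
3. with $q=0$, Gauss–Seidel iteration on any linear system $v=Mv+r$ where $M$ has zero diagonal and $|M|$ has spectral radius below $\gamma$.

*Proof:* Markov's inequality and the Borel–Cantelli lemma give the bound for $\|e_w\|$. They also give it after any fixed number of initial sweeps is discarded. This proves case 1.

In case 2 the values converge to $V^*$. From some sweep onwards every backup selects the optimal action, and the process is policy evaluation.

In case 3, put $\xi=(\gamma I-|M|)^{-1}\mathbf 1>0$. The matrix $T(x,y)=|M(x,y)|\,\xi(y)/(\gamma\xi(x))$ is loop-free with row sums at most 1. The absolute error at $x$ is at most a constant times $\xi(x)e_w(x)$. ■

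Case 3 gives a bound that approaches Young's factor of two [7] as $\gamma\to1$, without symmetry or consistent ordering.

Some assumption on the initial values or the optimal policy is necessary. Give each state a deterministic action to every other state, with zero rewards and $V_0=1$. A backup is then $V(x)\leftarrow\gamma\max_{y\ne x}V(y)$. When the maximum value first drops to $\gamma^j$, at most one state has value $\gamma^{j+1}$ or less. Each further factor $\gamma$ thus costs at least $n-1$ backups, and no schedule has speed-up above $n/(n-1)$.

## IV. Performance Bounds For Arbitrary Schedules

In this section $T$ is doubly stochastic with $T(x,x)\ge q$, and $\alpha=\alpha(T)$.

Quadratic energies are a standard tool for symmetric problems. Potential functions give lower bounds for controlled diffusion in [17], and an energy gives convergence bounds for nearly reversible chains in [18]. The new step here is to bound the antisymmetric part of the energy change by $\alpha$, independently of the length of the schedule.

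Fix $\Lambda\in(0,\infty]$. Alongside a schedule, run the process

$$u(x)\leftarrow\min\{\Lambda,\ 1+(Tu)(x)\},\qquad u=0\text{ initially}.\tag{3}$$

By induction, $u$ never decreases and always satisfies $u\le1+Tu$. Also, entrywise,

$$e_w\ge\gamma^{u}-\gamma^\Lambda.\tag{4}$$

If an update reaches the cap, the right side of (4) is zero at that state. Otherwise (4) is preserved by Jensen's inequality, $\gamma\,T\gamma^u\ge\gamma^{1+Tu}$.

*Lemma 3:* Let $\Lambda<\infty$, and let $m$ be the mean of $u$ after $N$ backups. Then

$$N\,(2m+\alpha\Lambda^2)\ge(1+q)\,n\,m^2.$$

*Proof:* Let backup $t$ raise $u(x_t)$ by $d_t\ge0$. Put $A=T-T^\top$ and $Q(u)=u^\top(I-T)u$. Double stochasticity gives $Q\ge0$.

Evaluate $u$ just before backup $t$, and write $x=x_t$. That backup changes $Q$ by

$$2d_t(u-Tu)(x)+d_t(Au)(x)+d_t^2\big(1-T(x,x)\big).$$

By (3), $(u-Tu)(x)\le1-d_t$. The change is therefore at most $2d_t-(1+q)d_t^2+d_t(Au)(x)$. Summing over $t$, and using $\sum_td_t=nm$, gives

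$$(1+q)\sum_td_t^2\ \le\ 2nm+\sum_{s<t}d_sd_t\,A(x_t,x_s).\tag{5}$$

To bound the last sum, let each state $x$ independently choose one of its own backups, taking backup $t$ with probability $d_t/\Lambda$. With the remaining probability it chooses none. This is possible because $u(x)\le\Lambda$.

Order the states that made a choice by decreasing time. Since $A$ has zero diagonal, only pairs of distinct states contribute to (5). Its last sum therefore equals $\Lambda^2\,\mathbb E\sum_{x\prec y}A(x,y)$, where the inner sum runs over those states.

Extend this partial list to all states in two ways. Either put the remaining states first, in some order, or put them last, in the reverse order. The added terms cancel in the average of the two extensions. So the inner sum is at most $n\alpha$.

Thus $(1+q)\sum_t d_t^2\le n(2m+\alpha\Lambda^2)$. The lemma follows from $(nm)^2\le N\sum_td_t^2$. ■

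For symmetric $T$ we have $\alpha=0$. Letting $\Lambda\to\infty$ and applying Jensen's inequality to (4) shows that every schedule of length $N$ has mean error at least $\gamma^{2N/((1+q)n)}$. The exponent of Theorem 1 is therefore unconditionally optimal, up to the factor $1-h$.

To handle $\alpha>0$ for schedules of every length, we add a little mixing.

*Theorem 2:* Suppose also that $T(x,y)\ge\tau/(n-1)$ for all $x\ne y$, where $\tau>0$. Let $\Lambda>1+1/\tau$. Then for every schedule $w$, state $x$ and discount $\gamma$,

$$e_w(x)\ge\gamma^{\,s|w|/n+\Lambda},\qquad s=\frac{2+\alpha\Lambda}{1+q}\Big(1-\frac{1+1/\tau}{\Lambda}\Big)^{-2}.$$

*Proof:* Run (3) without a cap, so that $e_w\ge\gamma^u$. Let $M$ and $m$ be the current maximum and mean of $u$. At a maximising state, $u\le1+Tu$ gives $M\le1+(1-\tau)M+\tau m$. Hence $m\ge M-1/\tau$.

One backup raises $M$ by at most 1. When $M$ first reaches $\Lambda-1$, we therefore have $M\le\Lambda$ and $m\ge\Lambda-1-1/\tau$. Up to that time the process agrees with the one capped at $\Lambda$. By Lemma 3, it has used at least

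$$N_0=\frac{(1+q)\,n\,(\Lambda-1-1/\tau)^2}{2\Lambda+\alpha\Lambda^2}=\frac{\Lambda n}{s}$$

backups. So any word of at most $\lceil N_0\rceil$ letters leaves $M\le\Lambda$.

The uncapped update is monotone and commutes with adding constants. Cutting $w$ into pieces of at most $\lceil N_0\rceil$ letters gives $M\le\Lambda(|w|/N_0+1)=s|w|/n+\Lambda$. ■

## V. The Hardness Of Finding A Better Order

Symmetric chains admit no good order at all. We now show that the same barrier applies to efficient rules on chains that do have an excellent order. The first step makes the graphs of Fact 1 doubly stochastic.

*Lemma 4:* Assume the UGC. For every $\eta>0$, given a loop-free doubly stochastic matrix $T$, it is NP-hard to distinguish $\beta(T)\le\eta$ from $\alpha(T)\le\eta$.

*Proof:* We prove the statement with $6\eta$ in place of $\eta$. Take an instance $f$ of Fact 1 on $k$ vertices. In its second case, forward minus backward weight is at most $2\eta$ in every order.

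Let $S$ be the set of vertices whose out-weight exceeds their in-weight. Put $S$ first and order both parts randomly. The expected forward minus backward weight is $\sum_{x\in S}(\mathrm{out}(x)-\mathrm{in}(x))$. If this exceeds $2\eta$, we are in the first case, and we replace $f$ by a uniformly weighted directed cycle of length at least $1/\eta$. We may thus assume that $d(x)=\max\{\mathrm{out}(x),\mathrm{in}(x)\}$ sums to at most $1+2\eta$.

Replace each vertex $x$ by $c_x=\lfloor kd(x)/\eta\rfloor+2$ copies. The total number $n$ of copies satisfies $k/\eta<n\le(1+4\eta)k/\eta$. Between copies, define

$$T_0(x_i,y_j)=\frac k\eta\cdot\frac{f(x,y)}{c_xc_y}.$$

The row and column sums of $T_0$ are at most 1. Let $a$ and $b$ be their deficits, each of total $D=n-k/\eta\le4\eta n$. Then $T_0+ab^\top/D$ is doubly stochastic.

Move each diagonal entry $(x_i,x_i)$ to $(x_i,x_{i+1})$, cyclically among the copies of $x$. These entries are equal across the copies, so all row and column sums are preserved. Call the result $T$.

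In the first case, listing the copies in the good order gives $\beta(T)\le\eta+4\eta$.

In the second case, take any order of the copies and keep one uniformly random copy of each vertex. The forward minus backward weight of $T_0$ is $k/\eta$ times the expected value of that quantity for $f$. Hence $\alpha(T)\le2\eta+4\eta$. ■

*Theorem 3:* Assume the UGC, and fix a rational $q\in[0,1)$ and constants $\delta,S>0$. There are constants $\Lambda$ and $\gamma_0<1$ for which the following problem is NP-hard. Given a doubly stochastic $T$ whose diagonal entries all equal $q$, distinguish these cases:

1. There is a word $p$ containing every state, a permutation when $q=0$, such that $\|e_{p^J}\|\le\gamma^{S|p^J|/n-\Lambda}$ for all $J$ and all $\gamma\in[\gamma_0,1)$.
2. For every schedule $w$, state $x$ and discount $\gamma$, $\ e_w(x)\ge\gamma^{(\frac2{1+q}+\delta)|w|/n+\Lambda}$.

*Proof:* We choose $\tau<1-q$ small with $1/\tau$ an integer, then $\Lambda\ge\tau^{-2}$ large, and then $\eta\le\tau$ small. Let $T_1$ be an instance of Lemma 4. Let $U$ move to a uniformly random other state, and put

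$$T=qI+\tau U+(1-q-\tau)T_1.$$

Suppose that $\alpha(T_1)\le\eta$. Then $\alpha(T)\le\eta$, since $I$ and $U$ are symmetric. Theorem 2 gives case 2 once $\Lambda$ is large and $\eta\Lambda$ is small.

Suppose instead that $\beta(T_1)\le\eta$. Let $R$ be the least positive integer with $q^R\le\tau$. Let $p$ list the states in the good order, each $R$ times in a row. Embed $Y$ greedily into $ppp\ldots$, and let $C_t$ count the moves to a new copy of $p$ in the first $t$ steps. A move occurs only at a backward step, or at a step that completes $R$ consecutive loops.

A given step completes $R$ loops with probability at most $\tau$. For backward steps, note that the first $U$-step occurs after $1/\tau$ steps in expectation. From then on each state has probability at most $1/(n-1)\le2/n$, because $T$ is doubly stochastic. Each later step is therefore backward with probability at most $2(\tau+\eta)\le4\tau$. From every starting state,

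$$\mathbb E\,C_t\le1/\tau+5\tau t.$$

Take $t=\tau^{-2}$ and $J_0=12/\tau$. Then $\Pr(C_t\ge J_0)\le1/2$. Choose $\gamma_0$ with $\gamma_0^t\ge1/2$. For $\gamma\ge\gamma_0$, Lemma 1 gives

$$\|e_{p^{J_0}}\|\le(1+\gamma^t)/2\le\gamma^{t/4}.$$

By (P1), $\|e_{p^J}\|\le\gamma^{J/(48\tau)-t/4}$. Now $|p^J|=RJn$ and $R=O(\log(1/\tau))$. Case 1 follows once $\tau$ is small enough that $48\tau RS\le1$. ■

Fix a rational $\gamma\in[\gamma_0,1)$, and an accuracy $\epsilon$ for which $K$ is much larger than $\Lambda$. A proposed schedule can be checked by running it. So, assuming the UGC and P ≠ NP, no polynomial-time rule achieves speed-up $2/(1+q)+2\delta$ on all models that admit speed-up $S$. The rule may be dynamic and may inspect the whole model. This matches Theorem 1 as $\gamma\to1$.

For $q=0$ the theorem also covers the static ordering problem of [8]. Under the UGC, it is NP-hard to tell whether some order gives the Gauss–Seidel matrix spectral radius at most $\gamma^S$, or every order gives it at least $\gamma^{2+\delta}$.

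## VI. The Exact Approximation Threshold

We finally compare an efficient rule with the best schedule for the same model. The error is measured in the maximum norm, and loops are unrestricted.

*Theorem 4:* Consider policy evaluation with fixed rational $\epsilon,\delta\in(0,1)$.

1. For every fixed rational $\gamma$ sufficiently close to 1, a deterministic polynomial-time algorithm finds, for every $T$, a schedule of error at most $\epsilon$ and length at most $(1/2+\delta)K\cdot\mathrm{OPT}$.
2. Assume the UGC. For every fixed rational $\gamma\in(0,1)$, it is NP-hard to distinguish $\mathrm{OPT}\le(1+\delta)n$ from $\mathrm{OPT}\ge(1/2-\delta)Kn$, even for loop-free doubly stochastic $T$.

*Proof of part 1:* It suffices to obtain ratio $(1/2+O(\delta))K$. The algorithm returns the shorter of $\lceil K\rceil$ plain sweeps and the schedule built below. If $\mathrm{OPT}\ge2n$, plain sweeps suffice. We therefore assume $\mathrm{OPT}<2n$, and build a schedule of length $(1/2+O(\delta))Kn$. Write $H=1/(1-\gamma)$, so that $H=O(K)$ as $\gamma\to1$.

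*Most loops occur at few states.* Let $\ell(y)$ be the expected number of loops that $X$ makes at $y$, from a uniform start. These numbers are computed from $(I-\gamma T)^{-1}$. Let $Z$ consist of the $\lfloor\delta n\rfloor$ states with the largest $\ell(y)$. We claim that for every $\rho>0$,

$$\sum_{y\notin Z}\ell(y)\le\rho H+O(1),\tag{6}$$

where the constant depends only on $\rho$, $\delta$ and $\epsilon$.

Let $w^*$ be an optimal schedule and $c=\lceil2/\delta\rceil$. At most $\delta n$ states occur more than $c$ times in $w^*$. By the choice of $Z$, it is enough to bound the sum of $\ell$ over the other states. Those with $\gamma T(y,y)<\rho$ contribute at most $\rho H$. Let $F$ be the set of the rest.

Each visit to $F$ begins a run of $c$ loops with probability at least $\rho^c$. Embed $X$ greedily into $w^*w^*\ldots$. Such a run has $c+1$ equal letters, so it contains a move to a new copy of $w^*$. Each move lies in at most $c$ of these runs. By (P1) and Lemma 1, the expected number of moves is at most $\epsilon/(1-\epsilon)$. The expected number of visits to $F$ is therefore at most $c\rho^{-c}\epsilon/(1-\epsilon)$, which proves (6).

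*The main schedule.* Take any order, and list each state of $Z$ twice in a row. Let $w$ consist of $J=\lceil(1/2+3\delta)K\rceil$ sweeps of random reversal on this list. Its length is at most $J(1+\delta)n$.

Regard the two copies of a state in $Z$ as different letters, and alternate between them along each run of $X$ at that state. Only loops outside $Z$ then count in Lemma 2.

Put $t=\lceil(1+\delta)K\rceil$. The trajectory has more than $t$ steps with probability at most $\epsilon^{1+\delta}$. If it has at most $t$ steps and at most $\delta K$ loops outside $Z$, then by Lemma 2 it fails to fit into $w$ with probability at most

$$z^{\delta K-J}\mu^t\le\exp\!\Big(-\big(\tfrac32\delta-O(h)\big)hK+O(h)\Big).$$

This tends to zero as $\gamma\to1$, because $hK=\ln(1/\epsilon)/h$.

By (6) and Markov's inequality, we obtain $e_w(x)\le\epsilon^{1+\delta}+g(x)$, where $g\ge0$ has average at most $(\rho H+O(1))/(\delta K)+o(1)$. The average is over both $x$ and $w$. It can be made arbitrarily small by choosing $\rho$ small and then $\gamma$ close to 1.

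*Repair.* Fix a rational $\zeta$ with $0<2\zeta\le\epsilon-\epsilon^{1+\delta}$. Compute $W=\{x:e_w(x)>\epsilon-\zeta\}$. Every state of $W$ has $g(x)>\zeta$, so $\mathbb E|W|/n$ is arbitrarily small.

Prefix $w$ with $\lceil\log_\gamma\zeta\rceil=O(K)$ sweeps over $W$. By (P3), the error is now at most $\epsilon$. With the choices above, the expected extra length is at most $\delta Kn$.

For fixed $\gamma$ there are only $2^J=O(1)$ sequences of directions. The algorithm tries them all and keeps the shortest result. ■

*Proof of part 2:* Take $T$ from Lemma 4.

Suppose that $\beta(T)\le\eta$, and let $\sigma$ be one sweep in the good order. The uniform distribution is stationary. From a uniform start, $X$ therefore makes at most $\eta/(1-\gamma)$ backward steps in expectation. By Lemma 1, this bounds the mean of $e_\sigma$. The set $W=\{x:e_\sigma(x)>\epsilon/2\}$ has size at most $2\eta n/(\epsilon(1-\gamma))$. Prefixing $\lceil\log_\gamma(\epsilon/2)\rceil$ sweeps over $W$ and applying (P3) gives $\mathrm{OPT}\le(1+O(\eta))n$.

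Suppose that $\alpha(T)\le\eta$, and let $\|e_w\|\le\epsilon$. By (4), every entry of $u$ is at least $K_\Lambda=\log_\gamma(\epsilon+\gamma^\Lambda)$, which tends to $K$ as $\Lambda\to\infty$. The function $m^2/(2m+\eta\Lambda^2)$ increases for $m>0$. For large $\Lambda$, Lemma 3 therefore gives

$$|w|\ge\frac{nK_\Lambda^2}{2K_\Lambda+\eta\Lambda^2}.$$

Choose $\Lambda$ large and then $\eta$ small. ■

## VII. Conclusion

For discounts close to 1, the worst-case value of ordering backups is a factor of two, in the following senses.

- With pessimistic initial values, and loops absent or solved out, random reversal attains speed-up $2-o(1)$ in expectation from any static order.
- No schedule exceeds speed-up 2 on symmetric stochastic chains. Theorem 2 extends this, with an explicit loss, to doubly stochastic chains with small $\alpha$ and some uniform mixing.
- Assuming the UGC and P ≠ NP, no polynomial-time rule guarantees speed-up $2+\delta$, even when a static order attains any prescribed constant.
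- Under the same assumptions, the approximation threshold for policy evaluation with fixed discount and accuracy is $(1/2+o(1))K$.

Larger gains in particular domains, such as those observed in [5], are consistent with these bounds. Under the stated assumptions, a guarantee of such gains must use more about the domain than the existence of a good order. The exact approximation threshold for MDPs with optimistic initial values, and for horizons that grow with $n$, is not determined here.
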